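# The Price of Convexity in Main Task Learning with Heterogeneous Auxiliary Tasks: A Sharp Error Floor on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expert annotations that exist only at training time can be treated as auxiliary tasks, each with its own input space. Situ, Yuan and Zouridakis (2011) learn the auxiliary classifiers and their weighted combination in one program, which they make convex by multiplying each auxiliary loss by its combination weight. We determine the statistical cost of this device on an example with $m$ independent, equally relevant Gaussian views of dimension $D$. The main labels are clean, and the annotations are flipped with probability $\eta\in(0,1/2)$. Classifiers have no bias term, and weights are free to decrease to zero. With $n\ge m$ instances and $D\ll n\ll mD$, their program has error at least $1/2-o(1)$ for every choice of hyperparameters. For $\eta\le 1/10$, the error remains at least $\arccos(1-2\eta)/\pi-o(1)$ for any convexifying weighting, any ridge parameters, any convex main loss, and any nonnegative convex auxiliary loss obeying a quadratic growth condition. If also $m^2\le n$, this constant is optimal. In the same regime, subtracting from each auxiliary objective its minimum preserves convexity and allows the error to tend to zero.

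## 1 Introduction

A feature is called nonoperational if the learner sees it during training and the deployed classifier does not (Caruana, 1997). In skin cancer screening, a dermatologist can mark irregular networks or a blue-whitish veil on the training images, and each mark is best predicted from its own low level features. Such annotations can save many examples. If there are $m$ groups of $D$ features, a linear main classifier has $mD$ parameters. Each auxiliary classifier has only $D$, and combining them takes $m$ more.

There are two ways to pursue this saving. Linear programming boosting (LPB) trains the auxiliary classifiers first and weights them afterwards (Demiriz et al., 2002; Gehler and Nowozin, 2009). Situ et al. (2011) train everything at once. The plain sum of the main and auxiliary losses is not convex, so they multiply the loss of task $l$ by its weight $d_l$ in the main classifier. A change of variables from multiple kernel learning (MKL) then gives a convex program. They prove a risk bound for their model and ask for sharper ones.

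We show that the multiplication limits what any analysis can deliver. It lets the program reduce an auxiliary loss by shrinking $d_l$ and inflating the auxiliary classifier, which leaves the main classifier unchanged. At an optimum this move no longer pays. When the annotations are noisy and $n\ll mD$, that requires most auxiliary classifiers to have turned away from their correct directions by a fixed angle. We compute the smallest possible angle over a broad class of convex losses.

Our contributions, all for the Gaussian example of section 2.2, are: (a) a proof that the original program is at chance level for $D\ll n\ll mD$, however it is tuned (section 3); (b) an error floor of $\arccos(1-2\eta)/\pi$ for the family of programs obtained by this convexification, when $0<\eta\le1/10$ (section 3); (c) a member of the family that approaches the floor (section 4); (d) a convex correction that removes the floor (section 4). Results (a) and (b) assume $m\le n$, and results (c) and (d) assume $m^2\le n$.

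## 2 The Learning Model

### 2.1 Symbols and Notations

Table 1 collects the notation. We write $\|\cdot\|$ for the Euclidean or operator norm, $t_+=\max(t,0)$, and $\ell'$ for the right derivative of a convex function $\ell$.

Table 1: Symbols and Notations

| Symbols | Meanings |
|---|---|
| $m,\ D,\ n$ | Number of auxiliary tasks, dimension of each view ($D\ge2$), sample size |
| $x_i^l,\ y_i^l$ | Feature and label of instance $i$ in task $l$; $y_i^{m+1}$ is the main label |
| $X_l$ | The $n\times D$ matrix with rows $x_i^l$ |
| $\eta,\ \rho$ | Annotation noise rate, and $\rho=1-2\eta$ |
| $\varphi,\ \Phi$ | Standard normal density and distribution function |

### 2.2 Problem Statement and Task Relatedness

The views $x^1,\dots,x^m$ are independent $N(0,I_D)$ vectors. There are unknown unit vectors $\theta_l\in\mathbb R^D$ and an unknown unit vector $a\in[0,1]^m$. The label $y^l$ is $\operatorname{sign}\langle\theta_l,x^l\rangle$, flipped independently with probability $\eta<1/2$. The main label is noise free:
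$$y^{m+1}=\operatorname{sign}\sum_{l=1}^m a_l\langle\theta_l,x^l\rangle .$$
Thus the main classifier is exactly a weighted sum of auxiliary scores. This is the strongest relatedness in the model of Situ et al. (2011). There is no bias coordinate, and the main task has no features of its own.

Let $k=1/\max_l a_l^2$ be the effective number of related tasks, so that $k=m$ for equal weights. A linear classifier $U=(U_1,\dots,U_m)$ has main task error
$$\operatorname{err}(U)=\frac1\pi\arccos\frac{\sum_l a_l\langle\theta_l,U_l\rangle}{\|U\|},\qquad \operatorname{err}(0)=\frac12. \tag{1}$$

### 2.3 Mathematical Programming

For an auxiliary loss $\ell$, put
$$J_l(w)=\frac1n\sum_{i=1}^n\ell\big(y_i^l\langle w,x_i^l\rangle\big)+\frac{c_l}2\|w\|^2 .$$
We study the weighted programs
$$\textbf{PW}\qquad\min_{d\in\mathcal D,\,w,\,v}\ \sum_{l=1}^m\omega(d_l)\Big[J_l(w_l)+\frac{\lambda_l}2\|v_l\|^2\Big]+\Psi\Big(\sum_{l=1}^m d_lX_l(w_l+v_l)\Big),$$
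whose output is $U_l=d_l(w_l+v_l)$. The ingredients are as follows.

- The main loss $\Psi:\mathbb R^n\to\mathbb R$ is any convex function of the training scores.
- The parameters $c_l\ge0$ and $\lambda_l\in(0,\infty]$ are arbitrary. The value $\lambda_l=\infty$ means $v_l=0$.
- The set $\mathcal D\subseteq[0,1]^m$ is closed under decreasing a coordinate within $[0,1]$. An example is $\{d\ge0:\|d\|_p\le1\}$.
- The weighting $\omega$ is positive on $(0,1]$, and $\omega(d)/d$ is nondecreasing.
- The loss $\ell$ is *$K$-admissible*: it is nonnegative and convex, and for all $r>0$ and $t\in\mathbb R$,
$$\Lambda(r):=-\ell'(-r)>0,\qquad |\ell'(rt)|\le K\Lambda(r)(1+|t|).$$

The hinge, logistic, quadratic and truncated quadratic losses are all $2$-admissible.

The condition on $\omega$ is forced by convexity. Suppose that $\lambda_l<\infty$ and that the $l$-th term of the sum is convex in the variables $(d,\hat w,\hat v)=(d,dw,dv)$. Evaluate it at $(d,0,t\hat v)$, divide by $t^2$, and let $t\to\infty$. This shows that $\|\hat v\|^2/b(d)$ is convex, where $b(d)=d^2/\omega(d)$. Hence $-b(d)=\min_x\,(x^2/b(d)-2x)$ is convex. Since $b$ is positive and concave, $b(d)/d=d/\omega(d)$ is nonincreasing.

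The program **P1** of Situ et al. (2011) belongs to this family. Apply it to the inputs $x^l/\sqrt D$, whose norms concentrate near 1, and divide its objective by $n$. The result is **PW** with
$$\omega(d)=d,\qquad\lambda_l=\frac Dn,\qquad c_l=\frac{C_lD}{n},\qquad\Psi(z)=\frac Cn\sum_i(1-y_i^{m+1}z_i)_+ ,$$
and $\mathcal D=\{d\ge0:\|d\|_p\le1\}$. On unscaled inputs, $D/n$ becomes $1/n$. Their experiments use $\ell(t)=\frac12(1-t)_+^2$, and their analysis uses $\ell(t)=\frac12(1-t)^2$.

## 3 Formal Analysis

**Theorem 1** *Fix $\delta>0$, $K\ge2$ and $\eta\in[0,1/2)$. There is $M=M(\delta,K,\eta)$ with the following property. Suppose that*
$$m\le n\qquad\text{and}\qquad MD\le n\le kD/M .$$
*Then, with probability at least $1-Me^{-n/M}$, the statements below hold simultaneously for all programs **PW** and all their minimizers.*

*(i) If $0<\eta\le1/10$, then*
$$\operatorname{err}(U)\ \ge\ \frac1\pi\arccos(1-2\eta)-\delta .$$

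*(ii) Suppose that $\lambda_l\le D/n$ for all $l$, as in **P1**. Suppose also that either the loss is quadratic, or it is truncated quadratic and $\eta>0$. Then*
$$\operatorname{err}(U)\ \ge\ \frac12-\delta .$$

Because the statements are simultaneous, the losses and hyperparameters may be chosen with knowledge of both the sample and the true distribution.

The proof is in the appendix and has three steps. First, the main loss pulls $w_l$ in the direction $X_l^T\alpha$, where one multiplier vector $\alpha\in\mathbb R^n$ is shared by all tasks. Whatever $\alpha$ is, this direction is nearly orthogonal to $\theta_l$ for all but $O(n/D)$ tasks. Second, optimality in $d_l$ requires the pull to be large compared with the auxiliary loss itself, including the part of the loss that no classifier can remove. Third, a two-dimensional Gaussian inequality shows that such a pull leaves a cosine of at most $1-2\eta$ between $U_l$ and $\theta_l$.

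The third step is the main difficulty, since it must be exact and hold for all losses. We construct one linear functional of the loss that is nonnegative on every hinge function, and hence on every nonnegative convex loss of at most quadratic growth.

## 4 Matching Upper Bounds

### 4.1 Attaining and Removing the Floor

Let **PC** be the centered program obtained from **P1** by replacing $J_l$ with $J_l-\min J_l$. This changes the objective by a term linear in $d$, so the same change of variables makes **PC** convex.

**Theorem 2** *Fix $\eta\in[0,1/2)$. Let $m,D,n$ grow so that $m^2\le n$, $D/n\to0$ and $n/(mD)\to0$.*

*(i) Let $a_l=m^{-1/2}$ for all $l$. For every $\delta>0$ there is a choice of **PW**, with hinge auxiliary loss and depending on $\eta$ but not on the $\theta_l$, such that with probability tending to one,*
$$\operatorname{err}(U)\le\frac1\pi\arccos(1-2\eta)+\delta .$$

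*(ii) Let $a$ be arbitrary, and take $p=2$, $C_l=n/D$ and $C=D/n^2$. With the quadratic or truncated quadratic loss, the error of **PC** tends to zero in probability. So does the error of every global minimizer of the nonconvex program obtained from **P1** by setting $\omega\equiv1$.*

### 4.2 Results and Discussions

Table 2: Limiting Error under the Best Tuning (Regime of Theorem 2, Equal $a_l$, $0<\eta\le1/10$)

| Program | Convex after the change of variables | Error |
|---|---|---|
| **P1** | yes | $\ge 1/2$ |
| Best member of **PW** | yes | $\arccos(1-2\eta)/\pi$ |
| Unweighted sum of losses | no | $0$ |
| **PC** | yes | $0$ |

(a) The floor behaves like $2\sqrt\eta/\pi$ for small $\eta$. Annotation noise of 1% costs 6.4% main task error, and noise of 10% costs 20.5%. With the quadratic loss, **P1** is at chance level even when $\eta=0$.

(b) For equal weights, the upper end of the window in Theorem 1 has the right order. With $C$ large enough, **P1** separates the sample, so the Vapnik–Chervonenkis (VC) bound makes its error small once $n\gg mD$. An SVM that ignores the annotations has the same guarantee.

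(c) An additive constant in a loss is usually irrelevant. Here it moves the error from $1/2$ to $0$. With the small $C$ of Theorem 2(ii), **PC** is close to two-stage LPB. That result locates the cause of the failure and does not claim an advantage over LPB.

(d) Situ et al. (2011) also consider a constraint $d_l\ge\epsilon_d$. Our proof applies under it to every minimizer in which all tasks with $a_l>0$ have $d_l>\epsilon_d$. It does not cover related tasks whose weights sit at the value $\epsilon_d$ set by the user.

## 5 Related Work

The change of variables comes from MKL (Zien and Ong, 2007), where $d_l$ multiplies only a regularizer. Gehler and Nowozin (2009) pointed out that MKL shares its Lagrange multipliers among kernels. Situ et al. (2011) give each auxiliary task its own multipliers, but those of the main loss are still shared. Lemma 2 below quantifies this restriction. The centered term in **PC** is the standard perspective relaxation from mixed-integer programming (Frangioni and Gentile, 2006), and we claim no novelty for its form. Q-aggregation (Dai et al., 2012) also adds weighted individual losses to the loss of a combination. It uses fixed predictors and weights that sum to one, so it lies outside **PW**.

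Lower bounds for whole families of convex losses are known for a single task. Long and Servedio (2010) and Ben-David et al. (2012) use specially constructed input distributions. For Gaussian inputs with a fraction $\eta$ of adversarially chosen label errors, Diakonikolas et al. (2020) prove an error of $\Omega(\eta\sqrt{\log(1/\eta)})$ for monotone convex losses. In these results the population minimizer of the loss is already wrong. Our noise is random, and by symmetry each auxiliary population objective can be minimized along the line of $\theta_l$. The floor arises from the coupling of the tasks. It has the larger order $\sqrt\eta$, and its constant is exact.

Celentano and Montanari (2022) establish barriers for convex penalties in high-dimensional regression. Saunshi et al. (2020) separate convex from nonconvex meta-learning of an initialization. Koh et al. (2020) compare joint and two-stage training with concept annotations empirically. None of these works treats auxiliary losses multiplied by learned combination weights, and we know of no earlier lower bound for such programs.

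## 6 Conclusions and Future Work

On Gaussian views, multiplying auxiliary losses by their combination weights forfeits the sample savings that noisy annotations offer. For $0<\eta\le1/10$, the best choice of admissible loss lowers the error only to $\arccos(1-2\eta)/\pi$, while centering removes it. We have not determined the exact floor for $\eta>1/10$. Bias terms, non-Gaussian inputs and losses that grow faster than quadratically are also left open.

## References

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

R. Caruana. Multitask learning. *Machine Learning*, 28(1):41–75, 1997.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50(1), 2022.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 40(3), 2012.

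K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

A. Demiriz, K.P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 46(1):225–254, 2002.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. arXiv:2006.06742, 2020.

A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 106, 2006.

P. Gehler and S. Nowozin. On feature combination for multiclass object classification. In *ICCV*, 2009.

P.W. Koh, T. Nguyen, Y.S. Tang, S. Mussmann, E. Pierson, B. Kim, and P. Liang. Concept bottleneck models. In *ICML*, 2020.

P.M. Long and R.A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3), 2010.

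N. Saunshi, Y. Zhang, M. Khodak, and S. Arora. A sample complexity separation between non-convex and convex meta-learning. In *ICML*, 2020.

N. Situ, X. Yuan, and G. Zouridakis. Assisting main task learning by heterogeneous auxiliary tasks with applications to skin cancer screening. In *AISTATS*, PMLR 15:688–697, 2011.

V.N. Vapnik and A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.

A. Zien and C.S. Ong. Multiclass multiple kernel learning. In *ICML*, 2007.

## APPENDIX–SUPPLEMENTARY MATERIAL

### A.1 Optimality Conditions

**Lemma 1** *For every minimizer of **PW** there is $\alpha\in\mathbb R^n$ with the following property. For each $l$ with $d_l>0$ there are $g_l,g_l'\in\partial J_l(w_l)$ such that $g_l$ is a positive multiple of $X_l^T\alpha$, $v_l=g_l/\lambda_l$, and*
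$$J_l(w_l)\le\langle g_l',w_l\rangle+\tfrac12\langle g_l,v_l\rangle. \tag{2}$$

*Proof.* For fixed $d$ the objective is finite and convex in the free variables. So for some subgradient $-\alpha$ of $\Psi$, the vector $g_l=d_lX_l^T\alpha/\omega(d_l)$ lies in $\partial J_l(w_l)$, and $v_l=g_l/\lambda_l$.

For $t\ge1$, replace $(d_l,w_l,v_l)$ by $(d_l/t,tw_l,tv_l)$. This is feasible and leaves the argument of $\Psi$ unchanged. Let $\Gamma(t)=J_l(tw_l)+\frac{t^2}2\langle g_l,v_l\rangle\ge0$. Then
$$\omega(d_l)\Gamma(1)\le\omega(d_l/t)\Gamma(t)\le\omega(d_l)\Gamma(t)/t .$$
Hence the right derivative of $\Gamma$ at 1 is at least $\Gamma(1)$. This derivative equals $\max_{g'\in\partial J_l(w_l)}\langle g',w_l\rangle+\langle g_l,v_l\rangle$, which gives (2). ∎

### A.2 Two Uniform Estimates

We use two standard facts. The singular values of an $A\times B$ standard Gaussian matrix with $A\ge B$ lie in $[\sqrt A-\sqrt B-t,\ \sqrt A+\sqrt B+t]$, each side failing with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Also, over a class of sets of VC dimension $O(D)$, empirical frequencies are uniformly within $\epsilon$ of their probabilities except with probability $e^{-\Omega_\epsilon(n)}$, once $n/D$ is large enough in terms of $\epsilon$ (Vapnik and Chervonenkis, 1971).

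**Lemma 2** *Let $m\le n$. With probability at least $1-2e^{-n/2}$, for all $\alpha\in\mathbb R^n$ and $\epsilon>0$, the set*
$$I=\{l:\ |\langle\theta_l,X_l^T\alpha\rangle|>\epsilon\|X_l^T\alpha\|\}$$
*has at most $9(1+1/\epsilon)^2n/D$ elements.*

*Proof.* Take $\|\alpha\|=1$. The $n\times m$ matrix with columns $X_l\theta_l$ is standard Gaussian, so its norm is at most $3\sqrt n$ except with probability $e^{-n/2}$. For every set $L$ of tasks,
$$\Big(\sum_{l\in L}\|X_l^T\alpha\|^2\Big)^{1/2}\ge\sqrt{|L|D}-3\sqrt n\quad\text{for all unit }\alpha,$$
except with total probability $2^me^{-2n}\le e^{-n}$. (The inequality is trivial if $|L|D<n$.) Taking $L=I$ gives $\epsilon(\sqrt{|I|D}-3\sqrt n)\le3\sqrt n$. ∎

The vector $\xi=y^lx^l$ has density $1+\rho\operatorname{sign}\langle\theta_l,\xi\rangle$ with respect to $N(0,I_D)$. In particular $E\xi=2\rho\varphi(0)\theta_l$ and $E\xi\xi^T=I_D$. Let
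$$F_l(w)=E\,\ell(\langle w,\xi\rangle)+\frac{c_l}2\|w\|^2 .$$
This function is differentiable at every $w\neq0$, and its gradient lies in the span of $\theta_l$ and $w$.

**Lemma 3** *For each $K$ and $\epsilon>0$ there is $M$ with the following property. If $m\le n$ and $n\ge MD$, then with probability at least $1-Me^{-n/M}$, for all $l$, all $K$-admissible $\ell$, all $w\ne0$ and all $g\in\partial J_l(w)$,*
$$\|g-\nabla F_l(w)\|\le\epsilon\Lambda(\|w\|),\qquad|J_l(w)-F_l(w)|\le\epsilon\|w\|\Lambda(\|w\|). \tag{3}$$

*Proof.* Fix $l$, and write $E_n$ for the sample mean. Let $T=\langle e,\xi\rangle$ and $T'=\langle e',\xi\rangle$ for unit vectors $e,e'$. We first show that $|(E_n-E)\,h(T)T'_+|\le\epsilon/2$, uniformly over $e,e'$ and over nondecreasing $h$ with $|h(t)|\le K(1+|t|)$.

Clipping $T$ and $T'$ to $[-B,B]$, with $B\ge1$, changes the product by at most $8K(\chi(T)+\chi(T'))$, where $\chi(t)=t^2-\min(t^2,B^2/2)$. Choose $B$ so that $E\chi(T)$ is small. This expectation does not depend on $e$.

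The clipped products and the functions $\min(T^2,B^2/2)$ are integrals of indicators of intersections of two halfspaces, against signed measures whose mass is bounded in terms of $K$ and $B$. These sets have VC dimension $O(D)$, so the sample means converge uniformly. Also $E_nT^2$ is uniformly close to 1 by the singular value bound. This proves the claim, and a union bound over $m\le n$ tasks preserves the form of the probability.

Now put $r=\|w\|$ and $e=w/r$. Every subgradient of $J_l$ at $w$ has the form $\frac1n\sum_i\beta_i\xi_i+c_lw$, with $\beta_i$ between the left and right derivatives of $\ell$ at $rT_i$. Bound $\beta_i$ by the right derivative where $T'_i>0$ and by the left derivative elsewhere. Applying the claim twice gives $\langle g-\nabla F_l(w),e'\rangle\le\epsilon\Lambda(r)$ for all $e'$. The second inequality follows by integrating along the segment from $0$ to $w$, since $J_l(0)=F_l(0)$ and $\Lambda$ is nondecreasing. ∎

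### A.3 The Planar Inequality

For $r\in[0,1]$, let $E_r$ denote expectation when $S$ has density $(1+r\operatorname{sign}s)\varphi(s)$ and $Z$ is an independent standard normal. Fix $\beta\in(0,\pi/2)$ with $\mu=\cos\beta\ge4/5$, and put
$$\tau=\sin\beta,\qquad T=\mu S+\tau Z,\qquad N=\tau S-\mu Z .$$
Then $S=\mu T+\tau N$. Under $E_0$ the variables $T,N$ are independent standard normals, and $E_0[N\operatorname{sign}S\mid T]=2\varphi(\mu T/\tau)$. Since $\varphi(t)\varphi(\mu t/\tau)=\varphi(0)\varphi(t/\tau)$, every $h$ of polynomial growth satisfies
$$E_r[h(T)N]=2r\tau\varphi(0)\,E\,h(\tau Z). \tag{4}$$

Define $\kappa$ by $\kappa\mu=\frac\pi2\tan\frac\beta2+\beta\cot\beta$. We have $1-\tan\frac\beta2\le\cos\beta\le\beta\cot\beta\le1$ and $\tan\frac\beta2\le\frac13$. Therefore
$$1\le\kappa\mu\le1+\pi/6\le1+\mu^2. \tag{5}$$
Consider the linear functionals
$$Q_r(\ell)=E_r\big[\ell(T)-T\ell'(T)+\kappa S\ell'(T)\big],\qquad A(\ell)=-\varphi(0)\,E\,\ell'(\tau Z).$$

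**Lemma 4** *If $\ell$ is nonnegative and convex with at most quadratic growth, then $Q_\mu(\ell)\ge0$ and $Q_0(\ell)\ge A(\ell)$.*

*Proof.* By the classical integral representation of convex functions, $\ell$ is a nonnegative constant plus a positive mixture of the hinges $(t-b)_+$ and $(b-t)_+$. Both claims are clear for constants, so it suffices to treat hinges.

*First claim, increasing hinges.* For $\ell(t)=(t-b)_+$,
$$Q_\mu(\ell)=E_\mu(T-b)_++(\kappa\mu-1)E_\mu[T1_{T>b}]+\kappa\tau E_\mu[N1_{T>b}].$$
Here $E_\mu[T1_{T>b}]\ge\min(0,E_\mu T)=0$. So all three terms are nonnegative by (4) and (5).

*First claim, decreasing hinges.* For $\ell(t)=(b-t)_+$ we have
$$Q_\mu(\ell)=H(b):=E_\mu[(b-\kappa S)1_{T<b}].$$
Clearly $H(-\infty)=0$. Also $H(0)=0$, because
$$E_\mu[S1_{T<0}]=E_0[S1_{T<0}]+\mu E_0[|S|1_{T<0}]=-\mu\varphi(0)+\mu\varphi(0)=0.$$
Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. Conditioning on $S$ and differentiating gives
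$$H'(b)=E_\mu1_{T<b}+E_\mu[(b-\kappa S)\varphi_\tau(b-\mu S)]. \tag{6}$$
From $E_0[\operatorname{sign}S\operatorname{sign}T]=1-2\beta/\pi$ we get $E_\mu1_{T<0}=(1-\mu)/2+\mu\beta/\pi$. Direct integration gives $E_\mu[S\varphi_\tau(\mu S)]=\mu\tau/\pi$. Since $\tau\tan\frac\beta2=1-\mu$, the choice of $\kappa$ makes $H'(0)=0$.

Let $f$ and $G$ be the density and distribution function of $S$ under $E_\mu$. The first term of (6) equals $\mu\int\varphi_\tau(b-\mu s)G(s)\,ds$. In the second term, write $b-\kappa s=(b-\mu s)+(\mu-\kappa)s$ and use
$$(b-\mu s)\varphi_\tau(b-\mu s)=\frac{\tau^2}\mu\,\partial_s\varphi_\tau(b-\mu s).$$
Now integrate by parts. We have $f'(s)=-sf(s)$ away from $0$, and $f$ jumps by $2\mu\varphi(0)$ at $0$. The result is
$$H'(b)=\int\varphi_\tau(b-\mu s)\psi(s)\,ds-2\tau^2\varphi(0)\varphi_\tau(b),\qquad\psi(s)=\mu G(s)-\Big(\kappa-\frac1\mu\Big)sf(s).$$
By (5), $0\le\kappa-1/\mu\le\mu$. Moreover $G(s)>sf(s)$ for $s>0$, because $f$ decreases there. Hence $\psi>0$ everywhere, and
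$$\frac{H'(b)}{\varphi_\tau(b)}=\int e^{b\mu s/\tau^2}e^{-\mu^2s^2/(2\tau^2)}\psi(s)\,ds-2\tau^2\varphi(0)$$
is strictly convex in $b$. It vanishes at $0$. By Rolle's theorem it also vanishes at some $b_0<0$, since $H(-\infty)=H(0)$. So $H$ increases on $(-\infty,b_0)$, decreases on $(b_0,0)$, and increases on $(0,\infty)$. Thus $H\ge0$.

*Second claim.* Since $\ell'$ is nondecreasing,
$$Q_0(\ell)=E\ell(Z)+(\kappa\mu-1)E[Z\ell'(Z)]\ge E\ell(Z).$$
For increasing hinges $A(\ell)\le0$, so it remains to prove $E(b-Z)_+\ge\varphi(0)\Phi(b/\tau)$. For $b\ge0$ the left side is at least $\varphi(0)$. For $b<0$, Jensen's inequality gives
$$E(b-Z)_+=\varphi(b)\int_0^\infty e^{bx}\,xe^{-x^2/2}\,dx\ge\varphi(b)\,e^{b\sqrt{\pi/2}} .$$
Since $\tau\le3/5$, we have $\Phi(b/\tau)\le\frac12e^{-25b^2/18}$. The ratio of the two sides is therefore at least $2\exp(\frac89b^2+b\sqrt{\pi/2})\ge2e^{-9\pi/64}>1$. ∎

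**Lemma 5** *Let $4/5\le\rho<1$ and $c\ge0$, let $\ell$ be as in Lemma 4, and put $F(w)=E_\rho\,\ell(w_1S+w_2Z)+\frac c2\|w\|^2$ on $\mathbb R^2$. Suppose that $\|w\|=1$, that $\nabla F(w)=(0,\gamma)\ne0$, that $v=(0,\nu)$ with $\nu\gamma\ge0$, and that*
$$F(w)-\langle\nabla F(w),w\rangle\le\nu\gamma/2 .$$
*Then $w+v\neq0$, and its cosine with $(1,0)$ is at most $\rho$.*

*Proof.* The function $F$ is convex and even in $w_2$, so $w_2\gamma>0$. After a reflection, $w_2,\gamma>0$ and $\nu\ge0$. In particular $w+v\ne0$.

Suppose that the cosine exceeds $\rho=\cos\beta_0$. Then $w=(\mu,\tau)=(\cos\beta,\sin\beta)$ with $0<\beta<\beta_0$, and
$$\nu<\mu\tan\beta_0-\tau=\sin(\beta_0-\beta)/\rho .$$
Since $\tau\sin(\beta_0-\beta)=\mu\cos(\beta_0-\beta)-\rho\le\mu-\rho$, we get $\nu\tau\rho<\mu-\rho$.

Take the inner product of $\nabla F(w)$ with $(-\tau,\mu)$. By (4), this gives $\mu\gamma=2\rho\tau A(\ell)$. Hence $A(\ell)>0$ and
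$$\nu\gamma/2<(1-\rho/\mu)A(\ell).$$
On the other hand, $\partial_1F(w)=0$ and $E_\rho=\frac\rho\mu E_\mu+(1-\frac\rho\mu)E_0$. So (5) and Lemma 4 give
$$F(w)-\langle\nabla F(w),w\rangle=F(w)-\langle\nabla F(w),w\rangle+\kappa\,\partial_1F(w)=Q_\rho(\ell)+c\big(\kappa\mu-\tfrac12\big)\ge(1-\rho/\mu)A(\ell).$$
This contradicts the hypothesis. ∎

### A.4 Proof of Theorem 1

Work on the events of Lemmas 2 and 3, for an $\epsilon\in(0,1)$ chosen below. Take any minimizer, its vector $\alpha$ from Lemma 1, and the corresponding set $I$. Suppose that for some $b\ge0$,
$$\langle\theta_l,w_l+v_l\rangle\le b\,\|w_l+v_l\|\quad\text{whenever } l\notin I\text{ and }d_l>0. \tag{7}$$
By the Cauchy–Schwarz inequality, the cosine in (1) is then at most
$$b+\sqrt{|I|/k}\ \le\ b+3(1+1/\epsilon)/\sqrt M .$$
It therefore suffices to prove (7) with $b$ arbitrarily close to $\rho$ in part (i), and to $0$ in part (ii). We drop the index $l$. Recall that $|\langle\theta,g\rangle|\le\epsilon\|g\|$ and that $v$ is a nonnegative multiple of $g$.

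*Part (i).* Fix $b>\rho$. We claim that (7) holds once $\epsilon$ is small enough in terms of $b$, $K$ and $\eta$. Otherwise there is a sequence of violations with $\epsilon\to0$, in which the dimension, the loss and all parameters may vary. Eventually $w\neq0$, since $v$ is nearly orthogonal to $\theta$.

Let $r=\|w\|$. Divide $w,v$ by $r$, divide $g,g'$ by $\Lambda(r)$, replace $\ell(t)$ by $\ell(rt)/(r\Lambda(r))$, and replace $c$ by $cr/\Lambda(r)$. Now $\|w\|=1$, $\ell'(-1)=-1$ and $|\ell'(t)|\le K(1+|t|)$. By (2) and (3),
$$\|g-\nabla F(w)\|\le\epsilon,\qquad F(w)\le\langle\nabla F(w),w\rangle+\tfrac12\langle g,v\rangle+2\epsilon. \tag{8}$$

Both $\|v\|$ and $c$ are bounded along the sequence. Indeed $g=cw+O(1)$. If either were unbounded, the direction of $w+v$ would approach that of $g$ along a subsequence, and its cosine with $\theta$ would tend to zero. It follows that $g$ is bounded. By (8) so is $F(w)$, and hence so is $\ell(0)$.

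Express $w$ and $\nabla F(w)$ in an orthonormal basis of a plane containing $\theta$ and $w$, with $\theta$ first. Pass to a subsequence along which these coordinates, $c$ and $\|v\|$ converge, and along which $\ell$ converges locally uniformly. Then $\ell'$ converges almost everywhere. By dominated convergence, $F(w)$ and $\nabla F(w)$ converge to the corresponding quantities for the limit loss.

The limit loss satisfies $\ell(t)\ge(-1-t)_+$. Since $\eta>0$, the limit of $F(w)$ is positive. By (8), the limit of $\nabla F(w)$ is therefore nonzero. This limit is orthogonal to $\theta$, and $v$ converges to a nonnegative multiple of it. All hypotheses of Lemma 5 hold in the limit, so the limiting cosine is at most $\rho<b$. This is a contradiction.

*Part (ii).* For both losses $\Lambda(r)=1+r$, where $r=\|w\|$. The event $\langle w,\xi\rangle\le-r$ has probability at least $2\eta\Phi(-1)$, so $F(w)\ge\eta\Phi(-1)(1+r)^2$. For the quadratic loss we also have, for every $\eta$,
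$$F(w)\ge\tfrac12\big(1-2\sqrt{2/\pi}\,r+r^2\big)\ge(1+r)^2/20 .$$
For small $\epsilon$, (3) then gives $J(w)\ge c_0\|w\|^2$ with $c_0=c_0(\eta)>0$.

Since $J$ is differentiable, $g'=g=\lambda v$. So (2) yields
$$c_0\|w\|^2\le\lambda\big(\langle v,w\rangle+\tfrac12\|v\|^2\big)\le\frac\lambda2\|w+v\|^2\le\frac{\|w+v\|^2}{2M}.$$
Finally,
$$\langle\theta,w+v\rangle\le\|w\|+\epsilon\|v\|\le2\|w\|+\epsilon\|w+v\| .$$
Thus (7) holds with $b=\epsilon+\sqrt{2/(c_0M)}$. ∎

### A.5 Proof of Theorem 2

The assumptions imply $m=o(D)$. Below, $o(1)$ terms are in probability and uniform in $l$. Lemma 3 holds with $\epsilon=o(1)$.

*Part (i).* Fix $\sigma>\sqrt{1-\rho^2}$. Take $\ell(t)=(1-t)_+$, $\omega(d)=d$, $\mathcal D=\{d\ge0:\|d\|\le1\}$, $\lambda_l=\infty$, $c_l=1/n$, and
$$\Psi(z)=-\frac{\sigma\varphi(0)}{\sqrt{nD}}\sum_iy_i^{m+1}z_i .$$
The objective becomes $\sum_ld_l[J_l(w_l)-\langle g_l,w_l\rangle]$, where $g_l=\sigma\varphi(0)X_l^Ty^{m+1}/\sqrt{nD}$.

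The main labels are independent of the components of $x^l$ orthogonal to $\theta_l$. So the component of $g_l$ orthogonal to $\theta_l$ is $N(0,\sigma^2\varphi(0)^2I_{D-1}/D)$, and its norm is $\sigma\varphi(0)+o(1)$. The component along $\theta_l$ has mean $O(\sqrt{n/(mD)})$ and sub-Gaussian fluctuations of scale $D^{-1/2}$, so it is $o(1)$.

We have $E(-\langle u,\xi\rangle)_+=\varphi(0)(\|u\|-\rho\langle u,\theta_l\rangle)$. Put $q_l=g_l+\rho\varphi(0)\theta_l$ and $w_l=nu$. By (3),
$$\tfrac1n\big[J_l(nu)-\langle g_l,nu\rangle\big]=\varphi(0)\|u\|+\tfrac12\|u\|^2-\langle q_l,u\rangle+o(1)(1+\|u\|).$$
The main term is strongly convex. Its minimizer has the direction of $q_l$ and norm $r+o(1)$, where $r=\varphi(0)(\sqrt{\rho^2+\sigma^2}-1)>0$. Its minimum is $-r^2/2+o(1)$. The true minimizer and minimum are within $o(1)$ of these.

The optimal $d$ is proportional to the vector of negated minima, so $d_l=(1+o(1))/\sqrt m$. The cosine in (1) therefore tends to $\rho/\sqrt{\rho^2+\sigma^2}$. This approaches $\rho$ as $\sigma\downarrow\sqrt{1-\rho^2}$.

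*Part (ii).* Here $c_l=1$ and $\lambda_l=\lambda=D/n\le1$. By strong convexity and symmetry, $F_l$ is minimized at $\mu_*\theta_l$. The constant $\mu_*$ depends only on $\ell$ and $\eta$, and it is positive because $\nabla F_l(0)=-2\rho\varphi(0)\theta_l$. By (3), the minimizer $\bar w_l$ of $J_l$ satisfies $\|\bar w_l-\mu_*\theta_l\|=o(1)$.

Let $(d,w,v)$ be a minimizer, and put $u_l=w_l+v_l$. For the unweighted program, subtract the constant $\sum_l\min J_l$ from the objective. In both programs the auxiliary part is then at least $\frac\lambda4\sum_ld_l\|u_l-\bar w_l\|^2$, and it vanishes at $(d',\bar w,0)$ for every $d'$. Comparison with $d'=0$, where the objective is $C=\lambda/n$, gives $\sum_ld_l\|u_l-\bar w_l\|^2\le4/n$. Since $\sum_l d_l\le\sqrt m$,
$$\sum_ld_l\|u_l-\bar w_l\|=o(1). \tag{9}$$

The vectors $e_l=X_l(\bar w_l-\mu_*\theta_l)$ are independent, and $\|e_l\|^2=o(n)$. The law of each is invariant under permutations and sign changes of its coordinates, because negating a pair $(x_i^l,y_i^l)$ preserves both its distribution and $\bar w_l$. So, given all the norms, $E\langle e_l,e_j\rangle^2=\|e_l\|^2\|e_j\|^2/n$ for $l\ne j$. Bound the off-diagonal part of the Gram matrix by its Frobenius norm. This gives
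$$\sup_{\|d'\|\le1}\Big\|\sum_ld'_le_l\Big\|^2\le\max_l\|e_l\|^2\,\big(1+O_P(m/\sqrt n)\big)=o(n). \tag{10}$$

Let $z=(\langle\theta_l,x^l\rangle)_{l=1}^m$ and $R(d')=E(1-\mu_*y^{m+1}\langle d',z\rangle)_+$. By symmetrization and contraction, the sample version of $R$ is within $O_P(\sqrt{m/n})$ of $R$ on the unit ball. Combine this with (9), (10) and $\max_l\|X_l\|=O_P(\sqrt n)$. It follows that $\Psi/C$ equals $R(d)+o(1)$ at the minimizer and $R(a)+o(1)$ at $(a,\bar w,0)$. Hence $R(d)\le R(a)+o(1)$.

For $\|d'\|\le1$,
$$R(d')\ge E(1-\mu_*|\langle d',z\rangle|)_+\ge R(a),$$
with equality throughout only at $d'=a$. Moreover $R(d')$ is a fixed continuous function of $(\|d'\|,\langle d',a\rangle)$. Therefore $\|d-a\|=o(1)$. Together with (9), this gives $\|U-(\mu_*a_l\theta_l)_{l=1}^m\|=o(1)$, and (1) completes the proof. ∎
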